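# The price of fixed replacement intervals in the opportunistic replacement problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely simple schedules can approach the linear programming bound for opportunistic replacement with constant costs and a long planning horizon. Let $\varepsilon$ be the ratio of occasion costs to component costs in this bound. As $\varepsilon\to0$, the best calendar of evenly spaced occasions, all of them paid for, has worst-case relative excess of order $\sqrt\varepsilon$. If each component may instead have its own fixed, real replacement interval, we show that the worst-case excess is

$$\sqrt{\frac{\varepsilon}{\log(1/\varepsilon)}}\;\exp\sqrt{\log\log(1/\varepsilon)},$$

up to a bounded power of $\log\log(1/\varepsilon)$. The proof determines, to the same precision, the least density of a union of arithmetic progressions whose differences are distinct and within a factor two of each other. For unrestricted schedules we prove a lower bound of order $\varepsilon^{0.627}$, which improves to $\varepsilon^{1/2+o(1)}$ under the arithmetic Kakeya conjecture.

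## Introduction

A large machine contains many parts, and hardly two of them wear out equally fast. Stopping the machine whenever a part is due wastes no part life, but requires a great many stops. The usual remedy is a calendar. A bus may, for example, visit the workshop every sixth week, where each part that would not last until the next visit is exchanged.

Even spacing looks hard to improve on, since for a given number of visits it minimizes the mean time from a random instant back to the latest visit. But a part does not fall due at a random instant. It falls due exactly one life after an earlier visit, and a planner may be able to exploit this.

Our question comes from Önnheim's thesis [Önn10]. There the gap between the integer optimum and the linear relaxation is observed to grow linearly with the horizon, and long schedules are expected to be nearly periodic. The size of the slope is not examined. We ask:

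*When a stop is cheap compared with the parts, how close to the linear programming bound can one come by replacing each part at a fixed interval, and is a calendar essentially the best way to do so?*

We find the worst-case rate up to powers of an iterated logarithm, and it beats calendars by an unbounded factor. Take, for instance, $n$ components with lives $n,n+1,\dots,2n-1$ and all costs equal to one. In the long run the best calendar exceeds the bound by a fraction of order $n^{-1/2}$. The best fixed real intervals exceed it by a fraction

$$(n\log n)^{-1/2}\,e^{\sqrt{\log\log n}}\,(\log\log n)^{O(1)}.$$

Chapter 1 collects the results that we quote. Chapter 2 introduces the model, states the main results, Theorems 6 and 8, and relates them to earlier work. Chapters 3 and 4 solve the underlying extremal problem, and Chapter 5 turns its solution into bounds for schedules.

# Chapter 1. Basic theory of arithmetic progressions

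## 1.1 Basic premises

We write $f\ll g$ for $f=O(g)$, and $f\asymp g$ if also $g\ll f$. Implied constants are absolute unless stated otherwise, and $\log$ is the natural logarithm.

The *density* of a set $Z\subset\mathbb R$ is $\lim_{t\to\infty}|Z\cap(0,t]|/t$. By inclusion and exclusion, it exists for every finite union of progressions $\phi+a\mathbb Z$. For a finite set $A$ of positive integers, let $\mathcal M(A)=\bigcup_{a\in A}a\mathbb Z$ be its *set of multiples*, and let $\delta(A)$ be the density of $\mathcal M(A)$. We write $AB=\{ab\mid a\in A,\ b\in B\}$.

**Theorem 1** (Rogers; see [HR66, Chapter V])**.** *For any integers $\phi_a$, $a\in A$, the density of $\bigcup_{a\in A}(\phi_a+a\mathbb Z)$ is at least $\delta(A)$.*

## 1.2 Sums over primes

The letters $p$ and $q$ always denote primes.

**Theorem 2** (Mertens' estimates; see [RS62])**.** *There is a constant $b_0$ such that, for $t\ge2$,*

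$$\sum_{p\le t}\frac1p=\log\log t+b_0+O\Big(\frac1{\log^2t}\Big),\qquad \prod_{p\le t}\Big(1-\frac1p\Big)\asymp\frac1{\log t}.$$

## 1.3 Short progressions with many differences

This material is needed only in Section 5.3. Call $\alpha\ge1$ *admissible* if there are $k$ and $c$ with the following property: whenever a finite set $S\subset\mathbb Z$ contains $k$-term progressions with $M$ distinct positive differences, $M\le c|S|^\alpha$.

**Theorem 3** (Katz and Tao [KT02]; for this form see [GR19, Sections 1 and 2])**.** *Every $\alpha$ exceeding $1.67513\ldots$, the largest root of $\alpha^3-4\alpha+2$, is admissible.*

The *arithmetic Kakeya conjecture* is equivalent to the statement that every $\alpha>1$ is admissible [GR19, Conjecture 1′].

# Chapter 2. The replacement model in the long run

An instance consists of integer lives $1\le T_1\le\dots\le T_n$, replacement costs $c_i>0$ and an occasion cost $d>0$. Costs do not depend on time anywhere in this paper. For a horizon $T$, the Basic Replacement Problem (BRP) is to

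$$\begin{aligned}
\text{minimize}\quad&\sum_{t=1}^T\Big(dz_t+\sum_{i=1}^nc_ix_{it}\Big),\\
\text{subject to}\quad&\sum_{t=l+1}^{l+T_i}x_{it}\ge1,&&0\le l\le T-T_i,\quad 1\le i\le n,\\
&x_{it}\le z_t,\quad x_{it},z_t\in\{0,1\},&&1\le t\le T,\quad 1\le i\le n.
\end{aligned}\tag{2.1}$$

Let $f^*(T)$ be its optimal value and $f^{LP}(T)$ that of its linear relaxation. The model goes back to Dickman, Epstein and Wilamowsky [DEW91]. Its facets and solution methods are studied in [Önn10] and [AAP+12].

## 2.1 Cost rates

A *schedule* consists of a locally finite set $Z\subset(0,\infty)$ of occasions and, for each $i$, a sequence $0=t_{i0}<t_{i1}<\cdots$. The replacement times $t_{ij}$, $j\ge1$, lie in $Z$, and $t_{i,j+1}-t_{ij}\le T_i$ for all $j\ge0$. The *cost rate* is the upper limit, as $t\to\infty$, of the cost incurred in $(0,t]$ divided by $t$. Let $g^*$ be the infimum of all cost rates, and put

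$$C=\sum_{i=1}^n\frac{c_i}{T_i},\qquad g^{LP}=C+\frac d{T_1}.$$

The next proposition shows that $g^*-g^{LP}$ is the slope observed in [Önn10, Section 5.2.2], and that real times do not change the optimum. It is a variant of Propositions 30 and 31 there.

**Proposition 4.** *Let $c_0=d+\sum_ic_i$. For every $T$,*

$$g^*T-c_0\le f^*(T)\le g^*T,\qquad g^{LP}T-c_0\le f^{LP}(T)\le g^{LP}T.$$

*Proof.* In a schedule, every interval $(l,l+T_i]$ with $l\ge0$ contains a replacement of $i$. Rounding times upwards therefore turns each block $(jT,(j+1)T]$ into a feasible solution of (2.1) at no extra cost. Hence $f^*(T)\le g^*T$. Conversely, an optimal solution, supplemented by a replacement of all components at time $T$, can be repeated forever. Hence $g^*T\le f^*(T)+c_0$.

The point $x_{it}=1/T_i$, $z_t=1/T_1$ is feasible in the relaxation. Summing constraints over disjoint windows gives $f^{LP}(T)\ge d\lfloor T/T_1\rfloor+\sum_ic_i\lfloor T/T_i\rfloor$. □

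## 2.2 Calendars and fixed intervals

**Definition 5.** A schedule has *fixed intervals* if, for each $i$, the difference $t_{i,j+1}-t_{ij}$ equals the same real number $a_i$ for all $j\ge1$. It is a *calendar* if $Z=\{\beta,2\beta,3\beta,\dots\}$ for some real $\beta>0$. The infima of the cost rates in these classes are $g^{\rm fix}$ and $g^{\rm cal}$.

On a given calendar it is best to use the fixed intervals $a_i=\beta\lfloor T_i/\beta\rfloor$. Thus $g^{LP}\le g^*\le g^{\rm fix}\le g^{\rm cal}$. A calendar pays for all its occasions. If the unused ones are cancelled, we regard the result as a schedule with fixed intervals.

For $\bullet\in\{*,\mathrm{fix},\mathrm{cal}\}$, define the worst-case relative gap

$$\Gamma^\bullet(\varepsilon)=\sup\Big\{\frac{g^\bullet}{g^{LP}}-1\ \Big|\ \text{instances with }\frac d{T_1}\le\varepsilon C\Big\}.$$

Small $\varepsilon$ describes large systems: $n$ components with comparable lives, and with costs comparable to $d$, have $d/(T_1C)\asymp1/n$.

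**Theorem 6** (Worst-case gaps)**.** *Let $\varepsilon$ be sufficiently small and put $L=\log(1/\varepsilon)$.*

1. $\Gamma^{\rm cal}(\varepsilon)\asymp\sqrt\varepsilon$.
2. $\displaystyle(\log L)^{-2}\sqrt{\frac\varepsilon L}\,e^{\sqrt{\log L}}\ \ll\ \Gamma^{\rm fix}(\varepsilon)\ \ll\ (\log L)^{3/2}\sqrt{\frac\varepsilon L}\,e^{\sqrt{\log L}}$.
3. $\varepsilon^{0.627}\ll\Gamma^*(\varepsilon)\le\Gamma^{\rm fix}(\varepsilon)$. *If the arithmetic Kakeya conjecture holds, then $\Gamma^*(\varepsilon)=\varepsilon^{1/2+o(1)}$.*

In particular, the long-run integrality gap is $1+o(\sqrt\varepsilon)$. Proposition 4 carries this over to the integer program (2.1): if $d/T_1\le\varepsilon C$, then for every horizon

$$f^*(T)\le\big(1+\Gamma^{\rm fix}(\varepsilon)\big)\big(f^{LP}(T)+c_0\big).$$

Part 2 depends on how many occasions different intervals can share.

**Definition 7.** Let $\kappa(N)$ be the infimum of

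$$\frac1M\cdot\Big(\text{density of }\bigcup_{j=1}^M(\phi_j+a_j\mathbb Z)\Big)$$

over $1\le M\le N$, distinct reals $a_1,\dots,a_M\in[1,2)$ and arbitrary reals $\phi_j$.

**Theorem 8** (Optimal sharing)**.** *For $N$ sufficiently large and $\ell=\log\log N$,*

$$\ell^{-4}\,\frac{e^{2\sqrt\ell}}{\log N}\ \ll\ \kappa(N)\ \ll\ \ell^{3}\,\frac{e^{2\sqrt\ell}}{\log N}.$$

***Example* 1.** Let $A=\{8,9,10,12,15\}$. In 360 time steps these intervals call for $45+40+36+30+24=175$ replacements, which fall on only 120 occasions. A calendar containing the same replacements needs 360 occasions. Dividing by 8 shows that $\kappa(5)\le8/15$.

## 2.3 Earlier work

With constant costs, BRP is a special case of joint replenishment with deadlines. Bienkowski et al. [BBC+15] bound the integrality gap of that problem by the constant $1.574$, which does not describe the behaviour as $\varepsilon\to0$. Calendars are the basic-period policies of maintenance and inventory theory [GK85], and the upper bound in part 1 of Theorem 6 is the routine estimate for them. Dagpunar [Dag82] proposed not paying for unused occasions. We know of no earlier bound of order $o(\sqrt\varepsilon)$.

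The obvious candidate in Definition 7 is the set of all integers in $[N,2N)$, divided by $N$. This leads to the multiplication table problem of Erdős. By Ford's theorem [For08], it gives a value of order $(\log N)^{-0.086\ldots}(\log\log N)^{-3/2}$. Gilboa and Pinchasi [GP14] use the multiplication table to exhibit small unions of finite progressions with distinct differences, and their lower bounds lose a factor $N^{o(1)}$. The sieve argument of Erdős [Erd35] can be adapted to give $\kappa(N)\gg1/\log N$.

Theorem 8 shows that the correct exponent is $1$ rather than $0.086\ldots$, and also that the order $1/\log N$ is not attained.

# Chapter 3. Intervals that share many occasions

This chapter proves the upper bound in Theorem 8. We use integers with unusually many prime factors. In a multiple $am$ of such an integer $a$, some primes of $m$ can usually be traded for primes of $a$, giving another divisor of about the same size. Instead of tracking these trades, we average over a family of candidate sets with suitable weights.

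**Proposition 9.** *Let $Y$ be sufficiently large and $\ell=\log\log Y$. There are an integer $X\le Y$ and a nonempty set $A$ of integers in $[X,2X)$ such that*

$$\frac{X\delta(A)}{|A|}\ll\ell^3\,\frac{e^{2\sqrt\ell}}{\log Y}.$$

*Proof.* Define $y$ and $\lambda=\log\log y$ by $Y=y^{2\lambda}$, and let $s=\lambda^{-1/2}$. Let $Q$ be the product of the primes in $(\log y,y]$. For $a\mid Q$ put

$$\rho(a)=\prod_{p\mid a}\frac{\log y}{\log p}\ge1,\qquad\text{and let}\qquad W=\sum_{a\mid Q}\frac{\rho(a)}a=\prod_{p\mid Q}\Big(1+\frac{\rho(p)}p\Big).$$

The candidate sets are

$$A_{jk}=\{a\mid Q\ :\ a\le Y,\quad 2^j\le a<2^{j+1},\quad e^k\le\rho(a)<e^{k+1}\},\qquad j,k\ge0.$$

At most $B=1+\log_2Y$ values of $j$ give nonempty sets.

*The sets are large.* Choose $a\mid Q$ with probability $\rho(a)/(aW)$. Then $p\mid a$ with probability $\rho(p)/(p+\rho(p))$. By Theorem 2,

$$\mathbb E\log a\le\sum_{p\mid Q}\frac{\rho(p)\log p}p=\log y\sum_{p\mid Q}\frac1p\le\lambda\log y.$$

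Markov's inequality shows that $a\le Y$ with probability at least $1/2$. Consequently,

$$\sum_{j,k}e^k\,\frac{|A_{jk}|}{2^j}\ge\frac W{2e}.\tag{3.1}$$

*The sets have few multiples.* Let $x$ be the random divisor of $Q$ that contains each $p\mid Q$ independently with probability $1/p$. By the Chinese remainder theorem, $\delta(A_{jk})$ is the probability that $A_{jk}$ contains a divisor of $x$.

Fix $x$ and $k$. Let $\nu_k(x)$ be the number of $j$ for which this happens, and put $h=\log\rho(x)-k$. If $h<0$, then $\nu_k(x)=0$. In general, a divisor $a\in A_{jk}$ of $x$ has a cofactor $m=x/a$ with $\rho(m)\le e^h$. By Rankin's trick, the number of such cofactors is at most

$$\sum_{m\mid x}\Big(\frac{e^h}{\rho(m)}\Big)^{1+s}=e^{(1+s)h}G(x),\qquad G(x)=\prod_{p\mid x}\big(1+\rho(p)^{-1-s}\big)\ge1.$$

We also have $\nu_k(x)\le B$. The geometric mean of the two bounds, with weights $1-s$ and $s$, gives $\nu_k(x)\le B^se^{(1-s^2)h}G(x)$. Since $e^k=\rho(x)e^{-h}$,

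$$\sum_ke^k\nu_k(x)\le B^s\rho(x)G(x)\sum_{r\ge0}e^{-s^2r}\le2\lambda B^s\rho(x)G(x).\tag{3.2}$$

By independence,

$$\begin{aligned}
\mathbb E\,\rho(x)G(x)&=\prod_{p\mid Q}\frac{p-1+\rho(p)+\rho(p)^{-s}}p
=W\prod_{p\mid Q}\Big(1-\frac{1-\rho(p)^{-s}}{p+\rho(p)}\Big)\\
&\le W\exp\Big(-\sum_{p\mid Q}\frac1{p+\rho(p)}+\sum_{p\mid Q}\frac{\rho(p)^{-s}}p\Big).
\end{aligned}$$

As $\rho(p)\le\log y$, the first sum is at least

$$\sum_{p\mid Q}\frac1p-\log y\sum_{p>\log y}\frac1{p^2}=\lambda-\log\lambda+O(1).$$

The function $(\log t/\log y)^s$ is increasing and at most $1$ on $[2,y]$. Partial summation with Theorem 2 therefore bounds the second sum by

$$\int_2^y\Big(\frac{\log t}{\log y}\Big)^s\frac{dt}{t\log t}+O(1)\le\frac1s+O(1)=\sqrt\lambda+O(1).$$

Finally, $B\le4\lambda e^\lambda$, so $B^s\ll e^{\sqrt\lambda}$. Taking expectations in (3.2) yields

$$\sum_{j,k}e^k\delta(A_{jk})\ll W\lambda^2e^{2\sqrt\lambda-\lambda}.\tag{3.3}$$

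Comparing (3.1) with (3.3), we find a nonempty $A=A_{jk}$ for which $X=2^j$ satisfies $X\delta(A)/|A|\ll\lambda^2e^{2\sqrt\lambda-\lambda}$. The proposition follows, since $e^{-\lambda}=2\lambda/\log Y$ and $\lambda\le\ell$. □

Take $Y=N$, so that $|A|\le X\le N$. The progressions $(a/X)\mathbb Z$, $a\in A$, have a union of density $X\delta(A)$. This proves the upper bound in Theorem 8.

# Chapter 4. The limits of sharing

We now prove the lower bound in Theorem 8. Throughout this chapter $N$ is sufficiently large and $\ell=\log\log N$.

**Proposition 10.** *If $X>0$ is real and $A$ is a set of at most $N$ integers in $[X,2X)$, then*

$$X\delta(A)\gg|A|\,\ell^{-4}\,\frac{e^{2\sqrt\ell}}{\log N}.$$

To see that this suffices, group the progressions in Definition 7 according to the set $\phi_j+a_j\mathbb Q$. Progressions in different groups have at most one common point, so the densities of the groups add. Within a group, a translation followed by multiplication by some $X>0$ makes all offsets and differences integers. The differences then form a set $A\subset[X,2X)$. By Theorem 1, the original density of the group is at least $X\delta(A)$.

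The difficulty in Proposition 10 is that $X$ is not bounded in terms of $N$, so the elements of $A$ may have arbitrarily many divisors. We first pass to a product set. A compression then controls the relevant divisors, after which the products can be counted.

## 4.1 Reduction to a product set

The following lemma adapts the argument of [Erd35].

**Lemma 11.** *Let $A$ be a set of at most $N$ positive integers. Let $\mathcal B$ be a finite set of positive integers with no prime factor above $2N$. Then*

$$\delta(A)\gg\frac1{\log N}\sum_{x\in A\mathcal B}\frac1x.$$

*Proof.* Let $\mathcal R$ be the set of positive integers with no prime factor $p\le2N$. Its density is $V\asymp1/\log N$. For $x\in A\mathcal B$, the set $x\mathcal R$ lies in $\mathcal M(A)$ and has density $V/x$.

Write $x=vr$, where $r\in\mathcal R$ and $v$ has no prime factor above $2N$. Let $x'=v'r'>x$ be another element of $A\mathcal B$, factored in the same way. Then $x\mathcal R\cap x'\mathcal R$ is empty unless $v=v'$, in which case it equals $v\operatorname{lcm}(r,r')\mathcal R$. Here $\operatorname{lcm}(r,r')/r$ is an element of $\mathcal R$ greater than $1$, so the intersection has density at most $V/(2Nx)$.

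The factor $r'$ comes entirely from an element of $A$, so there are at most $N$ such $x'$ for each $x$. Bonferroni's inequality gives $\delta(A)\ge\sum_xV/(2x)$. □

To choose $\mathcal B$, set

$$D=\sqrt\ell\log\ell,\qquad U=\ell-2D,\qquad J=\lfloor\sqrt U\rfloor=\sqrt\ell-\log\ell+O(1).$$

Since $4D\le\ell$ and $J\le\sqrt\ell$, we have

$$(4D)^J\le e^D.\tag{4.1}$$

The *degree* of a prime is $\sigma(p)=\lceil\ell\log p\rceil$. The primes of degree $k$ form the *block* $P_k$, and they have *depth* $u(p)=u_k$, where

$$u_k=\log\frac{\ell\log N}k.$$

We extend $\sigma$ and $u$ to all positive integers by adding over prime factors, with multiplicity.

A block and its primes are called *active* if $0\le u_k\le D$, that is, if $\ell e^{\ell-D}\le k\le\ell e^\ell$. Every active prime satisfies

$$e^{\ell/2}\le\log p\le\log N,\qquad e^{-u(p)}\le\frac{2\log p}{\log N}.\tag{4.2}$$

An active prime $p$ is called *high* if its block contains at least $\sqrt p$ primes smaller than $p$.

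By Theorem 2, the sum of $1/p$ over an active block is $u_{k-1}-u_k+O(\ell^2/k^2)$, where $u_{k-1}-u_k=\log\frac k{k-1}$. At most $e^{k/(2\ell)}+1$ primes of the block fail to be high, and they contribute $O(e^{-k/(2\ell)})=O(\ell^2/k^2)$. For every active block we thus have

$$\sum_{\substack{p\in P_k\\ p\text{ high}}}\frac1p\ge\Big(1-\frac1\ell\Big)(u_{k-1}-u_k),\qquad \sum_{p\in P_k}\frac1p\le\frac2k\le e^{D-\ell},\tag{4.3}$$

and summing over the blocks gives

$$\sum_{p\text{ active}}\frac1p\le2D.\tag{4.4}$$

Let $\mathcal B$ be the set of products $m$ of exactly $J$ active primes, repetitions allowed, with $u(m)\le U$. For $m\in\mathcal B$,

$$\ell\log m\le\sigma(m)\le\ell\log m+J,\qquad\text{and so}\qquad\frac1{em}\le e^{-\sigma(m)/\ell}\le\frac1m.\tag{4.5}$$

For a finite set $E$ of positive integers that all have the same degree $t$, define

$$\Phi(E)=\sum_{x\in E\mathcal B}e^{-(\sigma(x)-t)/\ell}.$$

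Now split the set $A$ of Proposition 10 into the sets $A_t=\{a\in A:\sigma(a)=t\}$. Suppose that $am=a'm'$ with $a,a'\in A$ and $m,m'\in\mathcal B$. Then $m/m'\in(1/2,2)$, so (4.5) gives

$$|\sigma(a)-\sigma(a')|=|\sigma(m)-\sigma(m')|\le\ell\log2+J\le\ell.$$

Each $x$ therefore lies in at most $\ell+1$ of the sets $A_t\mathcal B$. Moreover, $1/x\ge e^{-(\sigma(x)-t)/\ell}/(2X)$ for $x\in A_t\mathcal B$, again by (4.5). Lemma 11 yields

$$X\delta(A)\gg\frac1{\ell\log N}\sum_t\Phi(A_t).\tag{4.6}$$

## 4.2 Compression

Call a set $E$ *stable* if $aq/p\in E$ whenever $a\in E$, $p\mid a$, and $q<p$ lie in the same active block. The next lemma uses the classical compression method for monomials and sumsets; compare [Mac27] and [BL96].

**Lemma 12.** *For every finite set $E$ of integers of degree $t$, there is a stable set $E'$ of integers of degree $t$ with $|E'|=|E|$ and $\Phi(E')\le\Phi(E)$.*

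*Proof.* Fix $q<p$ in one active block. The positive integers are partitioned into the *lines*

$$\{vq^{r-j}p^j:0\le j\le r\},\qquad\gcd(v,pq)=1,\quad r\ge0.$$

We call $j$ the position on the line. The degree is constant on each line, and $\mathcal B$ is a union of lines. For a finite set $F$, obtain $F^\downarrow$ by moving the elements of $F$ on each line to the lowest positions of that line. We claim that

$$E^\downarrow\mathcal B\subset(E\mathcal B)^\downarrow.$$

Let $a\in E^\downarrow$ and $m\in\mathcal B$ have positions $j$ and $j'$. Then $E$ has at least $j+1$ elements on the line of $a$, and $\mathcal B$ has at least $j'+1$ elements on the line of $m$. Their products lie on the line of $am$, and positions add under multiplication. Finite nonempty sets of integers satisfy $|I+I'|\ge|I|+|I'|-1$, so there are at least $j+j'+1$ distinct products. As $am$ has position $j+j'$, the claim follows.

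Hence $\Phi(E^\downarrow)\le\Phi(E)$. If $E$ is not stable, some choice of $q$ and $p$ strictly decreases the sum of its elements. Repeating the operation therefore ends in a stable set. □

**Lemma 13.** *Let $E$ be stable, $|E|\le N$ and $a\in E$. Let $F(a)$ be the set of squarefree divisors $f$ of $a$ that have only high prime factors and satisfy $u(f)\le U$. Then $|F(a)|\le e^{U+8}$.*

*Proof.* We first show that the distinct high primes dividing $a$ have product at most $N^4$. If not, take a minimal subset $p_1,\dots,p_r$ of them with product above $N^4$. By minimality and (4.2), $r\le4\log N+1\le p_i^{1/4}$ for every $i$.

There are at least $\prod_ip_i^{1/2}$ ways to choose primes $q_i<p_i$ with $q_i$ in the block of $p_i$. By stability, each choice gives an element $a\prod_i(q_i/p_i)$ of $E$. Each element arises at most $r!\le\prod_ip_i^{1/4}$ times. Hence $|E|\ge\prod_ip_i^{1/4}>N$, a contradiction.

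By (4.2), the sum of $e^{-u(p)}$ over the high primes dividing $a$ is now at most $8$. Therefore

$$|F(a)|\le e^U\prod_{p\mid a,\ p\text{ high}}\big(1+e^{-u(p)}\big)\le e^{U+8}.\qquad\square$$

## 4.3 Counting distinct products

Let $\mathcal B'$ consist of the squarefree elements of $\mathcal B$ whose prime factors are all high. The next lemma is the source of the factor $e^{2\sqrt\ell}$.

**Lemma 14.** $\displaystyle\sum_{m\in\mathcal B'}\frac1m\gg\ell^{-5/2}e^{2\sqrt\ell}$.

*Proof.* Let $\Sigma$ be the sum of $1/(p_1\cdots p_J)$ over ordered tuples of high primes with $\sum_ju(p_j)\le U$. The intervals $[u_k,u_{k-1})$ of the active blocks cover $[1,D]$. So (4.3) gives

$$\Sigma\ge(1-1/\ell)^J\operatorname{vol}\Big\{v\in[1,D]^J:\sum_jv_j\le U\Big\}.$$

Without the conditions $v_j\le D$, the region is a simplex of volume $(U-J)^J/J!$. Those conditions remove at most the fraction

$$J\Big(1-\frac{D-1}{U-J}\Big)^J\le\sqrt\ell\,e^{-J(D-1)/\ell}=\ell^{-1/2+o(1)}.$$

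Since $(1-1/\ell)^J\to1$ and $U-J\ge J^2(1-1/J)$, we obtain $\Sigma\gg J^{2J}/J!$.

By (4.1), (4.2) and (4.4), tuples with a repeated prime contribute at most $J^2(2D)^J\exp(-e^{\ell/2})=o(1)$ to $\Sigma$. The remaining tuples count each element of $\mathcal B'$ exactly $J!$ times. Stirling's formula gives

$$\sum_{m\in\mathcal B'}\frac1m\gg\frac{J^{2J}}{(J!)^2}\gg\frac{e^{2J}}J\gg\ell^{-5/2}e^{2\sqrt\ell}.\qquad\square$$

*Proof of Proposition 10.* By (4.6) and Lemma 12, it suffices to prove that

$$\Phi(E)\gg|E|\,\ell^{-5/2}e^{2\sqrt\ell}\tag{4.7}$$

for every stable set $E$ of at most $N$ integers of equal degree.

Call $m\in\mathcal B'$ *bad* for $a\in E$ if some divisor $h>1$ of $m$ has $\sigma(h)=\sigma(f)$ for some $f\in F(a)$. Call it *good* otherwise.

The products $am$ with $m$ good for $a$ are all distinct. Indeed, suppose that $am=a'm'$ with $a,a'\in E$ and distinct $m,m'\in\mathcal B'$. Put $h=m/\gcd(m,m')$ and $f=m'/\gcd(m,m')$. Then $ah=a'f$, so $f\mid a$. Active primes have nonnegative depth, so $u(f)\le u(m')\le U$ and $f\in F(a)$. Since $\sigma(a)=\sigma(a')$, we have $\sigma(h)=\sigma(f)$. This also rules out $h=1$, which would force $f=1$ and $m=m'$. Thus $m$ is bad for $a$.

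Next fix $a$, and write a bad $m$ as $pm_1$ with $p\mid h$. By (4.4), the sum of $1/m_1$ over all possible $m_1$ is at most $(2D)^{J-1}$. Given $m_1$, there are $2^{J-1}$ choices for its divisor $h/p$. There are at most $e^{U+8}$ choices for $f$, by Lemma 13. These choices determine $\sigma(p)=\sigma(f)-\sigma(h/p)$, and hence the block of $p$. By (4.1) and (4.3),

$$\sum_{m\text{ bad for }a}\frac1m\le(4D)^J\,e^{U+8}\,e^{D-\ell}\le e^8.$$

Counting only the good products and using (4.5), we get

$$\Phi(E)\ge\frac{|E|}e\Big(\sum_{m\in\mathcal B'}\frac1m-e^8\Big).$$

Lemma 14 now gives (4.7). □

This completes the proof of Theorem 8.

# Chapter 5. Bounds on the relaxation gaps

In this chapter we prove Theorem 6.

## 5.1 Constructing schedules

Consider an instance with $d/T_1\le\varepsilon C$. Let $k=\lceil\varepsilon^{-1/2}\rceil$ and take the calendar with $\beta=T_1/k$. Since $\lfloor T_i/\beta\rfloor\ge k$, its cost rate is at most $C(1+1/k+k\varepsilon)$. Hence $\Gamma^{\rm cal}(\varepsilon)\ll\sqrt\varepsilon$.

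To do better we round the lives down to intervals taken from Proposition 9. That set may be unevenly spread, so we superimpose many randomly scaled copies of it. Random shifts on a logarithmic scale are familiar from power-of-two inventory policies [TB01].

**Proposition 15.** *Let $X$ be a positive integer, and let $A$ be a nonempty set of integers in $[X,2X)$ with $X\delta(A)\le\psi|A|$. If $M\ge8X^2$ is a multiple of $|A|$, then*

$$\Gamma^{\rm fix}(\varepsilon)\le\frac2M+4\varepsilon\psi M.$$

*Proof.* Let $K=M/|A|$. Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $[0,1)$, and put $b_k=2^{-\theta_k}T_1/(2X)$. Then $b_ka<T_1$ for all $a\in A$. Let $a_i$ be the largest number not exceeding $T_i$ of the form

$$2^jb_ka,\qquad j\in\{0,1,2,\dots\},\quad 1\le k\le K,\quad a\in A,$$

and replace component $i$ at the multiples of $a_i$.

All occasions lie in $\bigcup_kb_k\mathcal M(A)$. This set has density at most $\sum_k\delta(A)/b_k\le4\psi M/T_1$. The occasions therefore cost at most $4\varepsilon\psi MC$ per unit of time.

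Write $a_i=2^{-w_i}T_i$. Then $w_i\in[0,1)$ is the least fractional part among the numbers

$$\theta_k+\log_2(2XT_i/T_1)-\log_2a,\qquad1\le k\le K,\quad a\in A.$$

The points $\log_2a$, $a\in A$, are at least $1/(2X)$ apart modulo $1$. So for $0\le t\le1/(2X)$,

$$\mathbb P(w_i>t)=(1-|A|t)^K\le e^{-Mt}.$$

It follows that

$$\mathbb Ew_i\le\frac1M+e^{-M/(2X)}\le\frac1M+\frac{8X^2}{M^2}\le\frac2M.$$

Since $2^w\le1+w$ on $[0,1]$, the expectation of $\sum_ic_i/a_i$ is at most $C(1+2/M)$. Some outcome does at least as well, and $g^{LP}\ge C$. □

Apply Proposition 9 with $Y=\varepsilon^{-1/5}$. We may then take

$$\psi\asymp\frac{(\log L)^3e^{2\sqrt{\log L}}}L,$$

which is at most $1$ for small $\varepsilon$. Let $M$ be the least multiple of $|A|$ with $M\ge(\varepsilon\psi)^{-1/2}$. For small $\varepsilon$ we have $(\varepsilon\psi)^{-1/2}\ge8Y^2$, so $8X^2\le M\le2(\varepsilon\psi)^{-1/2}$. Proposition 15 gives $\Gamma^{\rm fix}(\varepsilon)\le10\sqrt{\varepsilon\psi}$, the upper bound in part 2.

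## 5.2 A hard instance

One family gives all three lower bounds. Let $I_n$ have lives $n,n+1,\dots,2n-1$ and $c_i=d=1$, where $n=\lceil2/\varepsilon\rceil$. Then $1/2\le C\le1$, so $d/T_1\le\varepsilon C$.

Write the cost rate of a schedule as $g=C+H/n$, and call $H$ its *overhead*. As $g\ge g^{LP}=C+1/n$, we have $H\ge1$ and

$$\frac g{g^{LP}}-1\ge\frac{H-1}{2n}.\tag{5.1}$$

**Proposition 16.** *For large $n$, every schedule for $I_n$ with fixed intervals has $H\gg\sqrt{n\kappa(n)}$, and every calendar has $H\gg\sqrt n$.*

*Proof.* By the remark after Definition 5, we may assume fixed intervals in both cases. Since $\kappa(n)\le1$, we may also assume $H\le\sqrt n$.

The quantity $H/n$ is the upper density of $Z$ plus $\sum_i(1/a_i-1/T_i)$. As $1/a_i-1/T_i\ge(T_i-a_i)/(4n^2)$, we get $\sum_i(T_i-a_i)\le4nH$. At most $n/4$ components therefore have $T_i-a_i>16H$.

There are $\lfloor n/2\rfloor$ components with $T_i\ge3n/2$. So for large $n$, at least $n/5$ components satisfy

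$$n\le T_i-16H\le a_i\le T_i<2n.$$

The lives are distinct integers, so at most $17H$ of these components use the same interval. The number $M$ of distinct intervals in $[n,2n)$ thus satisfies $n/(85H)\le M\le n$.

Definition 7, scaled by $n$, shows that $Z$ has upper density at least $\kappa(n)M/n$. Hence $H\ge\kappa(n)M$, and $H^2\ge n\kappa(n)/85$.

For a calendar, the $M$ intervals are multiples of $\beta$, and $1/\beta\le H/n$. Hence $M\le n/\beta+1\le2H$, and $H^2\ge n/170$. □

Combined with (5.1) and Theorem 8, this gives the lower bounds in parts 1 and 2.

## 5.3 Unrestricted schedules

A general schedule may vary its intervals. If it wastes little life, however, its replacement times still form approximate progressions over a few consecutive steps.

**Proposition 17.** *Let $\alpha$ be admissible, and write $g^*=C+H/n$ for the instance $I_n$. Then $H\gg n^{1/(1+\alpha)}$, with a constant depending only on $\alpha$.*

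*Proof.* Let $k$ be the progression length associated with $\alpha$, and put $w=16kH$. We may assume $w\le n$, since otherwise $H\gg n$.

Let $T\ge n(n+1)$ be a multiple of $2kn$. Take an optimal solution of (2.1) and let every component be replaced at time $T$ as well. By Proposition 4, the cost is at most $g^*T+n+1\le(C+2H/n)T$.

The *waste* of a replacement of $i$ is $T_i$ minus the time since its previous replacement, or since time $0$ for the first one. If $i$ is replaced $R_i$ times, its total waste is $R_iT_i-T$, which is at most $2n(R_i-T/T_i)$. Summing over $i$,

$$(\text{number of occasions})+\frac{\text{total waste}}{2n}\le\frac{2HT}n.$$

Divide $(0,T]$ into windows of length $2kn$. Some window contributes at most $4kH$ to the left-hand side. It contains at most $4kH$ occasions, and at least $n/2$ components waste at most $w$ in it.

Each of these components is replaced at least $k$ times in the window. Its first $k$ replacement times $s_0<\dots<s_{k-1}$ there satisfy $0\le s_0+jT_i-s_j\le w$. Consequently,

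$$\big|\lfloor s_0/w\rfloor+j\lfloor T_i/w\rfloor-\lfloor s_j/w\rfloor\big|\le k,\qquad0\le j<k.$$

Let $S$ be the set of integers within distance $k$ of $\lfloor t/w\rfloor$ for some occasion $t$ in the window. Then $|S|\le4k(2k+1)H$. For each of the components above, $S$ contains a $k$-term progression with difference $\lfloor T_i/w\rfloor\ge1$.

At most $2w$ components give the same difference, so there are at least $n/(4w)$ distinct differences. Admissibility yields $n/H\ll H^\alpha$. □

By (5.1), $\Gamma^*(\varepsilon)\gg\varepsilon^{\alpha/(1+\alpha)}$ for every admissible $\alpha$, with a constant depending on $\alpha$. Theorem 3 allows $\alpha=1.68$, and $1.68/2.68<0.627$. Under the arithmetic Kakeya conjecture we may take $\alpha$ arbitrarily close to $1$, and part 1 supplies the matching upper bound. This completes the proof of Theorem 6.

# Chapter 6. Final Remarks

For large systems with constant costs, evenly spaced maintenance is not the most economical way to approach the linear programming bound. Intervals built from numbers with many prime factors reduce the worst-case excess by a factor $(\log(1/\varepsilon))^{1/2-o(1)}$. No choice of fixed intervals and starting times improves on our construction by more than a power of $\log\log(1/\varepsilon)$. These are asymptotic statements, and our estimates give no gain for systems of the size tested in [Önn10].

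We have not determined the order of the unrestricted gap $\Gamma^*$. By Proposition 17, a bound $\Gamma^*(\varepsilon)\ll\varepsilon^{1/2+\eta}$ with $\eta>0$ would disprove the arithmetic Kakeya conjecture. It remains open whether varying the intervals gains any unbounded factor over fixing them.
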